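\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Contraction Proof for\\ Multi-agent Systems with Exploring Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markov games with Boltzmann policies describe agents that favor good actions without always choosing the best one. Etesami and Straehle showed that the coupled Bellman operator of such a game is a contraction when the rewards are bounded by $(1-\gamma)^2/(2\gamma M\beta)$, where $M$ is the number of agents, $\gamma$ is the discount factor, and $\beta$ is the inverse temperature. We give a short proof of this theorem with no auxiliary lemmas. A Bellman update averages over $M$ random actions whose scores are uncorrelated, so one application of the Cauchy--Schwarz inequality controls all agents at once. The same argument allows any reward bound below $(1-\gamma)^2/(\gamma\sqrt M\beta)$ and covers the finite-time horizon setting. Finally, a majority game shows that the order $1/\sqrt M$ is optimal.
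\end{abstract}

\section{Introduction}

In a multi-agent system, the value of an action depends on how the other agents behave. When those agents are people, such as drivers or pedestrians, exact best responses are often a poor description. Quantal response equilibrium \citep{mp} assumes only that better actions are chosen more often.

\citet{es} apply this idea to Markov games. Each agent draws its action from the Boltzmann distribution of its Q-function, and each Q-function depends on the policies of all agents. This gives a system of equations $Q_i=T_i(Q)$, one for each of the $M$ agents. Their main result (their Theorem~1) states that every $T_i$ is a contraction if the rewards satisfy
\begin{equation}\label{eq:es}
\max_i\|R_i\|_\infty\le\frac{(1-\gamma)^2}{2\gamma M\beta}.
\end{equation}
The model then predicts a single behavior, which value iteration can compute.

The difficulty is that perturbing $Q$ changes $M$ policies: those of the opponents at the current state, and that of agent $i$ at the next state. In this work, we treat these $M$ choices as one random experiment and differentiate its law once. No distance between two policies has to be estimated.

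\paragraph{Contributions:}
\begin{itemize}
\item We prove the contraction theorem by a single variance computation, with the explicit modulus $(1+\gamma)/2$ under \eqref{eq:es}, including the case of equality.
\item With no extra work, the proof weakens the assumption from order $1/M$ to order $1/\sqrt M$ and gives geometric convergence from every bounded initialization. It also gives the finite-time horizon result (Theorem~2 of \citealp{es}).
\item We show that uniqueness can fail for rewards of order $1/\sqrt M$.
\end{itemize}

\section{Related Works}

In this section, we describe the earlier proof and the origin of our tools.

The proof in \citet{es} starts from a weighted inequality for exponentials, established by induction on the number of actions and a case analysis. This yields an $\ell_\infty$-to-$\ell_1$ Lipschitz bound for the Boltzmann distribution, which is transferred to expectations and to the joint policy of the opponents. Separate estimates for the dependence of $T_i$ on $Q_{-i}$ and on $Q_i$ are then added.

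The induction can be avoided by using the classical fact that the Jacobian of the softmax map is a covariance matrix \citep{gp,nair}. For instance, \citet[Lemma~35]{dice} derive the $\ell_\infty$-to-$\ell_1$ bound from this Jacobian and use it to show that a logit response map on policies contracts. Inserting that lemma into the original argument is the shortest earlier route that we know. However, it still needs the lemma, the passage to the joint policy, and the two separate estimates, and its constant is linear in $M$. We apply the same covariance idea directly to the whole Bellman update, which replaces all of these steps.

Other works study related fixed-point problems. \citet{al} show that the Boltzmann operator can misbehave even with one agent. \citet{wang} uses the softmax covariance to obtain a sharp Euclidean threshold for logit systems with affine payoffs, and \citet{zm} prove contraction of a risk-averse quantal-response Bellman operator for two players. The operators in the last two works differ from the one considered here.

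Our tools are standard. Differentiating an expectation through the score is the likelihood-ratio method \citep{glynn,williams}. The fact that successive scores are uncorrelated underlies the additivity of Fisher information, and it is used in analyses of policy gradient methods such as \citet{ygl}. Our contribution is to apply these two facts to the coupled Bellman operator.

\section{Preliminaries}

\paragraph{Markov Game:}
There are $M$ agents, a finite or countable set $\mathcal X$ of joint states, and a finite action set $\mathcal A$. The joint action $\vec a\in\mathcal A^M$ moves the game from $x$ to $y$ with probability $P(y|x,\vec a)$. Agent $i$ has a bounded reward function $R_i:\mathcal X\times\mathcal A\to\mathbb R$, and $-i$ denotes its opponents. The discount factor is $\gamma\in(0,1)$; for $\gamma=0$ the operator below is constant and there is nothing to prove.

\paragraph{Boltzmann Policies:}
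A \emph{profile} is a tuple $Q=(Q_1,\dots,Q_M)$ of bounded functions on $\mathcal X\times\mathcal A$. All norms are supremum norms, and $\|Q\|:=\max_j\|Q_j\|$. For $\beta>0$, a profile defines the policies
\begin{equation}\label{eq:pi}
\pi_j(a|x):=\frac{\exp(\beta Q_j(x,a))}{\sum_{a'}\exp(\beta Q_j(x,a'))}.
\end{equation}

\section{Markov Game with Boltzmann Strategies}

\subsection{Infinite-time Horizon}

Fix an agent $i$, a state $x$, and an action $a_i$. Let the opponents draw their actions $a_j$ at $x$, independently and one after another. Then draw the next state $y$, and let agent $i$ draw its next action $b$ at $y$. The outcome has probability
\begin{equation}\label{eq:law}
p(\vec a_{-i},y,b):=\Big(\prod_{j\ne i}\pi_j(a_j|x)\Big)\,P(y|x,\vec a)\,\pi_i(b|y).
\end{equation}
Exactly $M$ actions are drawn. The operator of \citet[Equation~(6)]{es} is
\begin{equation}\label{eq:T}
T_i(Q)(x,a_i):=R_i(x,a_i)+\gamma\,\E_p[Q_i(y,b)].
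\end{equation}
We write $T=(T_1,\dots,T_M)$ and set
\[
B:=\max_i\|R_i\|,\qquad r:=\frac{B}{1-\gamma},\qquad
\mathcal Q:=\{Q:\|Q\|\le r\},\qquad \kappa:=\gamma\big(1+\beta\sqrt M\,r\big).
\]
The ball $\mathcal Q$ contains the Q-functions of every joint policy. The next result is proved in the Supplementary Materials.

\begin{theorem}\label{thm:inf}
For every agent $i$ and all profiles $Q,\tilde Q$,
\begin{equation}\label{eq:main}
\|T_i(\tilde Q)-T_i(Q)\|\le\gamma\big(1+\beta\sqrt M\,\|Q_i\|\big)\,\|\tilde Q-Q\|.
\end{equation}
If $B<(1-\gamma)^2/(\gamma\sqrt M\beta)$, then $T$ maps $\mathcal Q$ into itself, every $T_i$ is a contraction on $\mathcal Q$ with modulus $\kappa<1$, and $Q=T(Q)$ has exactly one bounded solution $Q^*$, which lies in $\mathcal Q$. In particular, this holds under \eqref{eq:es}, with $\kappa\le(1+\gamma)/2$.
\end{theorem}

\begin{remark}
The statement in \citet{es} does not name the domain of $T_i$, but its proof uses the bound $B/(1-\gamma)$ on the values of agent $i$. Some such restriction is necessary, as Section~\ref{sec:ex} shows. Inequality \eqref{eq:main} needs it only for $Q_i$, and leaves $Q_{-i}$ and $\tilde Q$ arbitrary.
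\end{remark}

The theorem also tells the agents how to compute their policies. Applying \eqref{eq:main} at $Q^*$ gives $\|T_j(Q)-Q_j^*\|\le\kappa\|Q-Q^*\|$ for every profile $Q$. Hence an update $Q_j\leftarrow T_j(Q)$ never increases $\|Q-Q^*\|$, and a sweep that updates every agent, simultaneously or in turn, multiplies it by at most $\kappa$. This covers the algorithm MGE-I of \citet{es} with any bounded initialization.

\subsection{Finite-time Horizon}

Let $M\ge2$, let $H$ be the horizon, and let $R_{i,F}$ be the bounded final reward of agent $i$. For a bounded function $V$ on $\mathcal X$, define
\[
U_i(Q_{-i},V)(x,a_i):=R_i(x,a_i)+\E_p[V(y)].
\]
Starting from $V_i^H=R_{i,F}$, the equations for $\tau=H-1,\dots,0$ are
\begin{equation}\label{eq:fin}
Q_i^\tau=U_i(Q_{-i}^\tau,V_i^{\tau+1}),\qquad
V_i^\tau(x)=\sum_a\pi_i^\tau(a|x)\,Q_i^\tau(x,a),
\end{equation}
where $\pi^\tau$ is obtained from $Q^\tau$ by \eqref{eq:pi}. Put $C:=\max_i\max\{\|R_i\|,\|R_{i,F}\|\}$.

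\begin{theorem}\label{thm:fin}
The map $U_i(\cdot,V)$ is Lipschitz with constant $\beta\sqrt{M-1}\,\|V\|$. If $\beta\sqrt{M-1}\,(1+H)\,C<1$, then every map $U_i(\cdot,V_i^{\tau+1})$ in \eqref{eq:fin} is a contraction, and \eqref{eq:fin} has exactly one solution. In particular, this holds when $C\le 1/\big(2\beta(M-1)(1+H)\big)$.
\end{theorem}

\section{Examples}\label{sec:ex}

The two games in this section show the limits of Theorem~\ref{thm:inf}. Neither is used in its proof.

\textbf{Steering Game:}
Let $M=2$ and $\mathcal X=\mathcal A=\{-1,1\}$, and let the next state be the action of agent 2. All rewards are zero, so \eqref{eq:es} holds. For $Q_1(x,a)=Kx$ and $Q_2(x,a)=sa$, we get $T_1(Q)\equiv\gamma K\tanh(\beta s)$. Its derivative in $s$ at $s=0$ is $\gamma\beta K$, and $K$ is arbitrary. Thus $T_1$ is not even Lipschitz on the space of all profiles.

\textbf{Majority Game:}
This example combines the familiar bifurcation of binary logit models \citep{bd} with the fact that majority on $n$ bits has total influence of order $\sqrt n$ \citep{od}. Let $M$ be even, $n:=M-1$, $\mathcal A=\{-1,1\}$, and $\mathcal X=\{-1,1\}^M$. The rewards and the next state are
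\[
R_i(x,a_i)=Bx_i,\qquad y_i=a_i\sgn(N_i),\qquad\text{where } N_i:=\sum_{j\ne i}a_j.
\]
Consider the profile $Q_i(x,a)=Bx_i+ha+c$. At every state, the actions are independent with mean $m=\tanh(\beta h)$. With $G(h):=\E[\sgn N_i]$, we have
\[
T_i(Q)(x,a)=Bx_i+\gamma\big(BG(h)\,a+hm+c\big).
\]
Therefore every root of $h=\gamma BG(h)$ gives a solution, with $c=\gamma hm/(1-\gamma)$.

The function $G$ is smooth, odd, and bounded, and $G'(0)=\beta\,\E|N_i|$, where the actions are now uniform. Since $\E N_i^2=n$ and $\E N_i^4\le3n^2$, H\"older's inequality $(\E N_i^2)^3\le(\E|N_i|)^2\,\E N_i^4$ gives $G'(0)\ge\beta\sqrt{n/3}$. Suppose that
\[
B>\frac{\sqrt3}{\gamma\beta\sqrt{M-1}}.
\]
Then $\gamma BG(h)-h$ is positive for small $h>0$ and negative for large $h$. It has roots $0$ and $\pm h^*$ with $h^*>0$, so the game has at least three solutions with different policies. For fixed $\gamma$ and $\beta$, the reward bound in Theorem~\ref{thm:inf} is thus of the optimal order in $M$.

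\section{Discussion}

We reduced the contraction theorem for exploring agents to the variance of a sum of $M$ uncorrelated scores. Because variances add, the constant grows as $\sqrt M$, whereas a triangle inequality over the agents gives $M$. We make no claim that the factor $(1-\gamma)^2$ is necessary for uniqueness, and finding the best dependence on $\gamma$ is a natural next step.

\section*{Supplementary Materials}

\subsection*{Proof of Theorem \ref{thm:inf}}

Fix $i,x,a_i$ and put $D:=\tilde Q-Q$. For $t\in[0,1]$, let $\pi^t$, $p_t$, and $\E_t$ be the policies \eqref{eq:pi}, the law \eqref{eq:law}, and its expectation for the profile $Q+tD$. When agent $j$ draws action $a$ at state $z$, the \emph{score} of that draw is
\[
\partial_t\log\pi_j^t(a|z)=\beta D_j(z,a)-\sum_{a'}\pi_j^t(a'|z)\,\beta D_j(z,a').
\]
Given everything drawn earlier, $z$ is known and $a$ has law $\pi_j^t(\cdot|z)$. So the score is $\beta D_j(z,a)$ minus its conditional mean. Hence it has mean zero, has variance at most $\beta^2\|D\|^2$, and is uncorrelated with the earlier scores. The sum $S_t$ of the $M$ scores therefore satisfies $\E_t[S_t^2]\le M\beta^2\|D\|^2$.

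The product rule in \eqref{eq:law} gives $\partial_tp_t=p_tS_t$. For any bounded function $f$ of the outcome, the Cauchy--Schwarz inequality now yields\footnote{If $\mathcal X$ is infinite, termwise differentiation is valid because $|\partial_tp_t|\le2M\beta\|D\|\,P(y|x,\vec a)$, which is summable over outcomes and independent of $t$.}
\begin{equation}\label{eq:cs}
\Big|\frac{d}{dt}\E_t[f]\Big|=\big|\E_t[fS_t]\big|\le\beta\sqrt M\,\|f\|\,\|D\|.
\end{equation}
Take $f=Q_i(y,b)$. By \eqref{eq:T}, \eqref{eq:cs}, and the mean value theorem,
\begin{align*}
\big|T_i(\tilde Q)(x,a_i)-T_i(Q)(x,a_i)\big|
&=\gamma\,\big|\E_1[D_i(y,b)]+\E_1[f]-\E_0[f]\big|\\
&\le\gamma\|D\|+\gamma\beta\sqrt M\,\|Q_i\|\,\|D\|.
\end{align*}
This is \eqref{eq:main}.

For $Q\in\mathcal Q$, we have $\|T(Q)\|\le B+\gamma r=r$, and the constant in \eqref{eq:main} is at most $\kappa$. The assumption on $B$ says exactly that $\kappa<1$, so Banach's fixed-point theorem gives a solution $Q^*$ in the complete space $\mathcal Q$. Any bounded solution $\tilde Q$ satisfies $\|\tilde Q-Q^*\|\le\kappa\|\tilde Q-Q^*\|$ by \eqref{eq:main}, and so equals $Q^*$. Finally, \eqref{eq:es} gives $\kappa\le\gamma+\frac{1-\gamma}{2\sqrt M}\le\frac{1+\gamma}{2}<1$. \qed

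\subsection*{Proof of Theorem \ref{thm:fin}}

Stop the experiment \eqref{eq:law} before $b$ is drawn. Only the $M-1$ scores of the opponents remain, so \eqref{eq:cs} holds with $M-1$ and $D_{-i}$ in place of $M$ and $D$. Taking $f=V(y)$ gives the Lipschitz constant.

By \eqref{eq:fin}, $\|V_i^H\|\le C$ and $\|V_i^\tau\|\le\|Q_i^\tau\|\le C+\|V_i^{\tau+1}\|$, so every value function in the recursion has norm at most $(1+H)C$. Once $V^{\tau+1}$ is determined, the map $Q\mapsto\big(U_i(Q_{-i},V_i^{\tau+1})\big)_{i}$ is therefore a contraction on the space of profiles. Its unique fixed point is $Q^\tau$, which determines $V^\tau$. Backward induction completes the proof. \qed

\end{document}
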